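\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{times}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Testing Distribution Identity with One Collision Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Onak (2009) showed that time $\tilde O(\sqrt{n}\cdot\poly(1/\eps))$ is enough to decide whether samples come from a given distribution $p$ on $n$ elements or from one that is $\eps$-far from it. We give a short, self-contained proof, which also yields the optimal bound $O(\sqrt{n}/\eps^2)$. The tester counts collisions, with weight $1/p_i$ for a collision at $i$, and compares the total to a threshold. There is no bucketing, Poissonization, or mixing with the uniform distribution, and small probabilities need no special treatment.
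\end{abstract}

The input to our problem consists of a parameter $\eps\in(0,2]$ and two distributions on $[n]=\{1,\ldots,n\}$, which are presented in different ways.
\begin{itemize}
\item For the \emph{known} distribution $p$, we may ask for any value $p_i$.
\item For the \emph{unknown} distribution $q$, we may ask for a fresh independent sample.
\end{itemize}
Each request and each arithmetic operation takes unit time. We call an algorithm an \emph{identity tester} if it gives the following answer with probability at least $2/3$:
\begin{itemize}
\item {\bf ACCEPT} when $q=p$,
\item {\bf REJECT} when $\|p-q\|_1=\sum_i|p_i-q_i|\ge\eps$.
\end{itemize}

The tester of Batu {\it et al.}\ \cite{BFFKRW} draws $\tilde O(\sqrt{n}\cdot\poly(1/\eps))$ samples, but it reads all of $p$. Onak's theorem \cite{Onak} states that the same bound can be achieved for the total running time. We prove the theorem from scratch in the following stronger form: \emph{there is an identity tester with worst-case running time $O(\sqrt{n}/\eps^2)$.} The only tools are the inequalities of Cauchy--Schwarz and Chebyshev. For $\eps\le 1/2$, the bound is optimal up to a constant factor, even if $p$ is uniform and only samples are counted \cite{Paninski}.

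\section{The Earlier Testers}

Batu {\it et al.}\ divide $[n]$ into buckets on which $p$ is almost constant. They compare the masses of the buckets under $p$ and $q$, and inside each bucket they count collisions, as in the uniformity test of Goldreich and Ron \cite{GR}. Onak keeps this tester and its analysis, and adds two estimators for the masses under $p$. Buckets of heavy elements are handled by coupon collecting, and buckets of light elements by uniform sampling and the Chernoff bound.

We use an older statistic. Let $s_i$ be the multiplicity of $i$ among $m$ samples from $q$, and set
\begin{equation}\label{eq:Z}
Z=\binom{m}{2}^{-1}\sum_{i:\,s_i\ge 2}\binom{s_i}{2}\cdot\frac{1}{p_i},
\end{equation}
where $1/0=\infty$. Up to an affine transformation, this is Zelterman's variant of the $\chi^2$ statistic \cite{Zelterman}; see Kim \cite[Remark~2.1]{Kim}. It only involves $p$ at the sampled elements, so it is fast to compute. The obstacle is its variance. If $0<q_i\ll 1/m$ and $p_i$ tends to $0$, then the mean of $Z$ is dominated by a collision that almost never occurs, and Chebyshev's inequality for $Z$ is useless.

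The known $\chi^2$-type testers with $O(\sqrt{n}/\eps^2)$ samples get around this by changing the statistic. They leave out the light elements \cite{ADK}, or replace the denominator $p_i$ with $p_i^{2/3}$ \cite{VV}, $\max\{p_i,1/n\}$ \cite{BW}, or $(p_i+1/n)/2$ \cite{Kim}. Other proofs change the distributions, and reduce the problem to $\ell_2$-testing \cite{DK} or to uniformity testing \cite{Goldreich}, for which counting collisions is optimal \cite{DGPP}. As written, these testers make a pass over all of $p$.

The closest approach to ours first analyzes a $\chi^2$ estimator under a lower bound on $\min_i p_i$, and then enforces the bound by mixing both $p$ and $q$ with the uniform distribution. See B\u{a}descu, O'Donnell, and Wright \cite{BOW}, who work with quantum states, and De Palma {\it et al.}\ \cite[Appendix~A]{DFMO} for a classical version. This approach can be implemented in sublinear time too, so our contribution is the proof rather than the time bound. We dispense with both the mixing step and the moment estimates for large ratios $q_i/p_i$.

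\section{Our Simplification}

Our tester, Algorithm~\ref{alg:main}, applies the unmodified statistic to the unmodified distributions.

\begin{algorithm}[ht]
\caption{The identity tester}
\label{alg:main}
Draw $m=\lceil 400\sqrt{n}/\eps^2\rceil$ samples from $q$\;
Compute $Z$ according to \eqref{eq:Z}\;
{\bf REJECT} if $Z>1+\eps^2/4$, and {\bf ACCEPT} otherwise\;
\end{algorithm}

Two observations make the variance of $Z$ irrelevant.
\begin{itemize}
\item If $q$ is far from $p$, we only have to show that $Z$ is large. Hence the analysis is free to lower the weights $1/p_i$, and unlike the tester, it can use $q$ to do so. We cap the weight of $i$ at $3/q_i$.
\item If $q=p$, the cap has no effect.
\end{itemize}
Accordingly, define
$$
r_i=\begin{cases} q_i/p_i & \text{if } q_i<3p_i,\\ 3 & \text{otherwise,}\end{cases}
\qquad\qquad
D=\sum_i q_ir_i-1 .
$$
The capped weight of $i$ is $r_i/q_i$, and the capped statistic will have mean $1+D$. We first check that $D$ still detects the distance between $p$ and $q$.

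\begin{lemma}\label{lem:cap}
We have $\|p-q\|_1^2\le 2D$ and $\sum_i q_i(r_i-1)^2\le 4D$.
\end{lemma}

\begin{proof}
Let $d_i=q_ir_i-2q_i+p_i$, so that $D=\sum_i d_i$. If $q_i<3p_i$, then $d_i=(p_i-q_i)^2/p_i=p_i(r_i-1)^2$. Otherwise, $r_i=3$ and $d_i=p_i+q_i$. In both cases, $d_i\ge 0$,
$$
(p_i-q_i)^2\le (p_i+q_i)\,d_i, \qquad\text{and}\qquad q_i(r_i-1)^2\le 4d_i .
$$
The left inequality and Cauchy--Schwarz give $\|p-q\|_1\le\sum_i\sqrt{(p_i+q_i)d_i}\le\sqrt{2D}$. The right inequality, summed over $i$, gives the second claim.
\end{proof}

\begin{lemma}\label{lem:main}
Algorithm~\ref{alg:main} is an identity tester.
\end{lemma}

\begin{proof}
Let $x_1,\ldots,x_m$ be the samples. For each unordered pair $\{a,b\}$ of distinct indices, let $Y_{ab}=r_i/q_i$ if $x_a=x_b=i$, and let $Y_{ab}=0$ if $x_a\ne x_b$. Let $W$ be the average of these $\binom{m}{2}$ variables. Every sampled element $i$ has $q_i>0$ and $r_i/q_i=\min\{1/p_i,3/q_i\}$. Thus $W\le Z$, with equality if $q=p$.

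Conditioned on $x_a=i$, the mean of $Y_{ab}$ is $r_i$. Therefore $\E W=\sum_i q_ir_i=1+D$. Disjoint pairs of indices give independent variables, so only two kinds of terms contribute to $\Var W$. First,
$$
\Var Y_{ab}\le \E Y_{ab}^2=\sum_{i:\,q_i>0} r_i^2\le 9n .
$$
Second, each pair shares exactly one index with $2(m-2)$ other pairs. For distinct $a,b,c$, the variables $Y_{ab}$ and $Y_{ac}$ are independent given $x_a$, and both have conditional mean $r_{x_a}$. By Lemma~\ref{lem:cap},
$$
\Cov(Y_{ab},Y_{ac})=\Var r_{x_a}\le \E\left[(r_{x_a}-1)^2\right]\le 4D .
$$
Altogether,
$$
\Var W\le\binom{m}{2}^{-1}\bigl(9n+2(m-2)\cdot 4D\bigr)\le\frac{36n}{m^2}+\frac{16D}{m}.
$$

Let $t=\max\{\eps^2/4,\,D/2\}$. If $q=p$, then $D=0$, and rejecting means that $W=Z>\E W+t$. If $\|p-q\|_1\ge\eps$, then $t=D/2$ by Lemma~\ref{lem:cap}, and accepting implies that $W\le Z\le 1+t=\E W-t$. In either case, Chebyshev's inequality, with $D\le 2t$ and $t\ge\eps^2/4$, bounds the probability of a wrong answer by
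$$
\frac{\Var W}{t^2}\le\frac{576\,n}{m^2\eps^4}+\frac{128}{m\eps^2}\le\frac{576}{400^2}+\frac{128}{400},
$$
which is less than $1/3$.
\end{proof}

It remains to account for the running time. To find the multiplicities $s_i$, we sort the samples. Any efficient comparison sort already gives Onak's bound, and two passes of radix sort in base $\lceil\sqrt{n}\,\rceil$ take time $O(m+\sqrt{n})=O(m)$. The sum in \eqref{eq:Z} has at most $m/2$ terms, each of which needs one query to $p$. The whole tester therefore runs in time $O(m)=O(\sqrt{n}/\eps^2)$, as claimed.

\subsection*{Acknowledgment}

Besides the statistic, several ingredients are borrowed. The covariance count is Hoeffding's computation for U-statistics \cite{Hoeffding}. Bounding the covariances by the excess of the mean, which is what gives the optimal power of $\eps$, follows the analyses in \cite{ADK,DGPP,BOW}. The Cauchy--Schwarz step is the usual comparison of the $\ell_1$-distance with triangular discrimination, and truncating before taking a second moment is a standard device in probability. We are not aware of an earlier use of a $q$-dependent cap to show that $Z$ itself gives an optimal tester for arbitrary $p$ in the worst case.

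\newcommand{\etalchar}[1]{$^{#1}$}
\end{document}
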